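\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newenvironment{prf}{\par\noindent{\bf Proof}\ \ }{\hfill$\blacksquare$\par\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mat}[1]{\begin{bmatrix} #1 \end{bmatrix}}
\newcommand{\E}[1]{{\bf E}\left[#1\right]}

\title{\LARGE \bf On Base Station Localization with Two Sensors:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Two sensors with the same observation matrix send measurements over
independent lossy links to a base station that runs a Kalman filter.
The arrival probability is a convex, decreasing function of distance.
Topcu, Hsu, and Poolla showed that, for equal noise covariances or
scalar measurements, the expected one-step error covariance is matrix
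concave along the segment joining the sensors, and hence is smallest at
one of them. We give one short proof for both cases, with no
differentiation and no explicit inversion of a block matrix. It applies
whenever the two noise covariances are proportional.
\end{abstract}

\section{Introduction}

An estimator fed by a wireless sensor network must work with whichever
packets reach it. The effect of missing packets on the Kalman filter has
been analyzed for a single link in \cite{Sinopoli} and for partial
losses in \cite{Liu}. Because long links lose more packets than short
ones, the position of the estimator is itself a design variable. The
corresponding question for controllers is treated in
\cite{Kumar,Quevedo}.

Topcu, Hsu, and Poolla \cite{Topcu} studied this design problem for two
sensors with a common observation matrix and a convex, decreasing
arrival probability. Their main result is that the expected one-step
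error covariance is matrix concave in the position of the base station,
so that one of the sensor positions is optimal. They treat two cases
separately: vector measurements with equal noise covariances (their
Proposition~1 and Corollary~1), and scalar measurements with arbitrary
noise variances (their Proposition~2 and Corollary~2). In each case they
differentiate the covariance twice and regroup the terms. The matrix
inequalities that give these terms their signs are left implicit in the
first case. In the second, the essential one comes from an entrywise
computation of an inverse. We know of no other proof.

In this paper, we prove all four statements by a single argument. We
expand the covariance in the probabilities $p$ and $q$ of \emph{loss},
rather than those of arrival. The functions $p$, $q$, and $pq$ are
each concave, so it is enough that their coefficients be positive
semi-definite. All three signs follow from one two-sided bound on the
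innovation covariance of the averaged measurement. The argument also
removes the smoothness assumption of \cite{Topcu} and allows
proportional noise covariances in any dimension.

The ingredients are classical, although we prove them in the form
needed. Replacing stacked measurements by their weighted average is a
standard fusion rule \cite{Gan}. Lemma~\ref{lem:main} adapts the usual
proof that $g$ is subadditive when $g(t)/t$ decreases
\cite[Chapter~VII]{Hille}. The rule that makes $pq$ concave is
\cite[Exercise~3.32(b)]{Boyd}. Related diminishing returns inequalities
are studied in sensor selection, where they are known to fail for
general sensors; see \cite{Chamon}, whose Remark~2 gives a special case
in which they hold.

Section~\ref{sec:prelim} fixes the model and notation, and
Section~\ref{sec:placement} contains the whole proof.
Section~\ref{sec:general}, on which that proof does not depend, discusses
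unequal observation matrices and additional sensors.

\section{Preliminaries}
\label{sec:prelim}

We write $X^*$ for the transpose of $X$, and $X \preceq Y$ when $Y - X$
is positive semi-definite. We will use the fact that inversion reverses
this order: if $0 \prec X \preceq Y$, then $Y^{-1} \preceq X^{-1}$
\cite[Section~7.7]{Horn}.

\subsection{Kalman Filtering}

The state $x_k \in \R^n$ and the measurements $y_k^i \in \R^m$ obey
\[
x_{k+1} = A x_k + w_k, \qquad y_k^i = C x_k + v_k^i, \quad i = 1,2.
\]
The noises $w$, $v^1$, $v^2$ are white, zero mean, and Gaussian, with
covariances $Q$, $R_1$, $R_2$. They are independent of one another and
of the Gaussian initial state. Let $P_k \succeq 0$ be the prediction
error covariance of the Kalman filter at time $k$, and set
\[
S = A P_k A^* + Q, \quad B = C P_k A^*, \quad T = C P_k C^*, \quad
\Sigma = \mat{T + R_1 & T \\ T & T + R_2}.
\]
As in the filter equations of \cite{Topcu}, the innovation covariance
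$\Sigma$ is taken to be invertible, so that $T + R_i \succ 0$. This is
automatic when $R_1, R_2 \succ 0$.

\subsection{Kalman Filtering with Packet Losses}

The filter updates with the measurements that arrive. Thus $P_{k+1}$
equals $S$ if neither packet arrives, $S - M_i$ if only the packet from
sensor $i$ arrives, and $S - M_0$ if both arrive, where
\begin{equation}
\label{eq:M}
M_i = B^* (T + R_i)^{-1} B \quad (i = 1,2), \qquad
M_0 = B^* \mat{I & I} \Sigma^{-1} \mat{I \\ I} B.
\end{equation}

\section{Base Station Placement}
\label{sec:placement}

\subsection{Problem Formulation}

Sensor 1 is at $0$, sensor 2 is at $1$, and the base station is at
$d \in [0,1]$. A packet sent over a distance $r$ arrives with
probability $f(r)$, independently of everything else. The loss
probabilities of the two sensors are therefore
\[
p(d) = 1 - f(d), \qquad q(d) = 1 - f(1 - d).
\]
We seek a single location that minimizes
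\[
J(d) = \E{P_{k+1} \mid P_k}
\]
in the order $\preceq$ for every $P_k$. The function $J$ is \emph{matrix
concave} if $z^* J(d) z$ is concave in $d$ for each $z \in \R^n$.

\subsection{The 2 Sensor Case}

\subsubsection{Vector-valued Measurements, Proportional Covariances}

Call $R_1$ and $R_2$ \emph{proportional} if
\[
\theta_1 R_1 = \theta_2 R_2 \quad \mbox{for some }
\theta_1, \theta_2 \geq 0 \mbox{ with } \theta_1 + \theta_2 = 1.
\]
This includes both cases of \cite{Topcu}. For equal covariances take
$\theta_1 = \theta_2 = 1/2$, and for unequal scalar variances take
$(\theta_1, \theta_2) = (R_2, R_1)/(R_1 + R_2)$.

We first show that two packets are worth at least as much as either one,
and at most the sum of their separate values.

\begin{lemma}
\label{lem:main}
Let the sensors share the matrix $C$, and let $R_1$ and $R_2$ be
proportional. Then $M_i \preceq M_0 \preceq M_1 + M_2$ for $i = 1,2$.
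\end{lemma}

\begin{prf}
Put $R_0 = \theta_1 R_1 = \theta_2 R_2$. Since $0 \leq \theta_i \leq 1$,
\begin{equation}
\label{eq:bound}
\theta_i (T + R_i) \preceq T + R_0 \preceq T + R_i, \qquad i = 1,2.
\end{equation}
In particular, $T + R_0 \succ 0$. Multiplying the identity
\[
\Sigma \mat{\theta_1 I \\ \theta_2 I} = \mat{I \\ I} (T + R_0)
\]
on the left by $\mat{I & I} \Sigma^{-1}$ turns its left side into $I$,
so \eqref{eq:M} gives $M_0 = B^* (T + R_0)^{-1} B$. Inverting
\eqref{eq:bound} therefore yields
\[
\theta_i M_0 \preceq M_i \preceq M_0,
\]
the first inequality being trivial if $\theta_i = 0$. Summing the first
inequality over $i$ gives $M_0 \preceq M_1 + M_2$.
\end{prf}

\begin{proposition}
\label{prop:main}
Let the sensors share the matrix $C \in \R^{m \times n}$, and let $R_1$
and $R_2$ be proportional. Let $f : [0,1] \to [0,1]$ be convex and
nonincreasing, with $f(0) = 1$. Then $J$ is matrix concave on $[0,1]$.
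\end{proposition}

\begin{prf}
Averaging over the four outcomes gives
\begin{align}
J &= S - (1-p)(1-q) M_0 - (1-p) q M_1 - p (1-q) M_2 \nonumber \\
  &= S - M_0 + p (M_0 - M_2) + q (M_0 - M_1) + pq (M_1 + M_2 - M_0).
\label{eq:J}
\end{align}
By Lemma~\ref{lem:main}, the coefficients of $p$, $q$, and $pq$ are
positive semi-definite. The functions $p$ and $q$ are concave, so only
$pq$ remains. On any interval $[a,b] \subseteq [0,1]$, the functions $p$
and $q$ lie above their chords. These chords are nonnegative, one
nondecreasing and the other nonincreasing. Their product is thus a
concave polynomial of degree at most two that lies below $pq$ and agrees
with it at $a$ and $b$. Hence $pq$ lies above its own chord.
\end{prf}

\begin{corollary}
\label{cor:main}
Under the hypotheses of Proposition~\ref{prop:main}, the position of the
less noisy sensor is optimal for every $P_k$. That is, $d = 1$ is optimal
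if $R_1 \succeq R_2$, and $d = 0$ is optimal if $R_2 \succeq R_1$.
\end{corollary}

\begin{prf}
Proportional covariances are comparable, and by symmetry we may assume
$R_1 \succeq R_2$. Then $M_1 \preceq M_2$, so \eqref{eq:J} gives
$J(0) - J(1) = (1 - f(1))(M_2 - M_1) \succeq 0$. By concavity,
$J(d) \succeq (1-d) J(0) + d J(1) \succeq J(1)$.
\end{prf}

This proves Propositions~1 and~2 and Corollaries~1 and~2 of \cite{Topcu}.

\subsubsection{An Example}

Take $A = C = P_k = R_1 = R_2 = 1$ and $f(r) = e^{-r}$. Then
$M_1 = M_2 = 1/2$ and $M_0 = 2/3$, so
\[
J(d) = Q + 1 + \frac{1}{3e} - \frac{e^{-d} + e^{d-1}}{2}.
\]
Both sensor positions are optimal, and the midpoint is the worst choice.

Here $M_0 - M_1 - M_2 = -1/3$, whereas Lemma~1 of \cite{Topcu} is printed
as $M_0 - M_1 - M_2 \succeq 0$. That sign is a misprint. The calculation
given there leads to the sign in our Lemma~\ref{lem:main}, which is the
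one that concavity requires.

\section{General Cases}
\label{sec:general}

Now allow the sensors to have different observation matrices $C_1$ and
$C_2$. Let $M_0$, $M_1$, $M_2$ still denote the values of $S - P_{k+1}$
when both packets, only the first, or only the second arrive. Then
\eqref{eq:J} remains valid, and the placement result extends to the case
in which one sensor is more informative than the other.

\begin{proposition}
Let $R_1, R_2 \succ 0$, put $X_i = C_i^* R_i^{-1} C_i$, and suppose that
$X_1 \preceq X_2$. Let $f$ be as in Proposition~\ref{prop:main}. Then
$J(d) \succeq J(1)$ for all $d \in [0,1]$ and all $P_k \succeq 0$.
\end{proposition}

\begin{prf}
By continuity we may assume $P_k \succ 0$. The information form of the
filter is $P_{k+1} = Q + A (P_k^{-1} + X)^{-1} A^*$, where $X$ is the sum
of the $X_i$ over the received packets. Hence $S - P_{k+1}$ is
nondecreasing in $X$. At $X = 2X_2$ it is at most $2M_2$, by
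Lemma~\ref{lem:main} for two copies of sensor~2. Since
$X_1 \preceq X_2 \preceq X_1 + X_2 \preceq 2X_2$, we obtain
$M_1 \preceq M_2 \preceq M_0 \preceq 2M_2$. With $\ell = 1 - f(1)$,
equation \eqref{eq:J} gives
\begin{align*}
J(d) - J(1) = {} & (p + q - \ell)(M_0 - M_2) + q(1-p)(M_2 - M_1) \\
& + pq (2M_2 - M_0).
\end{align*}
The concave function $p + q$ equals $\ell$ at both endpoints, so
$p + q \geq \ell$. All three terms are therefore positive semi-definite.
\end{prf}

On the basis of simulations, it is suggested in \cite[Section~4]{Topcu}
that $J$ stays concave between neighboring sensors for different
observation matrices and for any number of collinear sensors. Neither
extension holds for the whole class of functions $f$ considered here.
Both examples below use $f(r) = 1 - r$ and unit noise variances.

First take two sensors with $A = P_k = I_2$, $C_1 = \mat{1 & 0}$, and
$C_2 = \mat{1 & 1}$. The $(2,2)$ entries of $M_1$, $M_2$, $M_0$ are $0$,
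$1/3$, $2/5$. By \eqref{eq:J}, the $(2,2)$ entry of $J$ has second
derivative $2/15 > 0$.

Next take three identical sensors at $0$, $1/6$, and $1$, with
$A = C = P_k = 1$. If $L$ packets are lost, then
\[
P_{k+1} - Q = \frac{1}{4 - L}
= \frac14 + \frac{L}{12} + \frac{1}{12}\binom{L}{2} + \frac14 \binom{L}{3}.
\]
For $d \in [1/6, 1]$, the mean of $\binom{L}{j}$ is the $j$th elementary
symmetric polynomial in the loss probabilities $d$, $d - 1/6$, and
$1 - d$. It follows that $J''(d) = 5/12 - 3d/2$, which is positive for
$1/6 < d < 5/18$.

\section{Conclusion}

For two sensors with a common observation matrix and proportional noise
covariances, the expected one-step error covariance is a polynomial in
the loss probabilities with positive semi-definite coefficients. When
the arrival probability is convex and nonincreasing in distance, each
monomial is concave in the position of the base station. These two facts
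yield the concavity and placement results of \cite{Topcu}.

\end{document}
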